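# An almost-linear-size randomized SAT encoding for bounds consistency of the alldifferent constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A dedicated propagator enforces bounds consistency of the alldifferent constraint in nearly linear time. Obtaining the same reasoning from clauses has been far more expensive. For $n$ variables and $d\ge n$ values, the known encodings count the variables in each interval separately and have size $\Omega(n^2d)$, although the domains need only $O(nd)$ clauses. We give a randomized encoding of size $(nd)^{1+o(1)}$. Unit propagation on it always achieves range consistency, and hence bounds consistency. It never admits a non-solution. It may exclude solutions, but each given solution is excluded with only inverse polynomial probability. We also give an exact encoding, which keeps every solution, of size $n^{3/2}d^{1+o(1)}$. On it unit propagation detects every interval that contains too many variables, although it need not prune. Finally, we prove that for $d\ge 2n$ an exact encoding with a unary counter for each interval has size $\Omega(n^3)$, however the counters share their clauses.

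## 1 Introduction

A constraint model can be solved by running a dedicated propagator for each constraint during search. It can also be translated into clauses and given to a SAT solver, whose propagator is unit propagation. The translation loses reasoning power unless unit propagation reproduces the work of the dedicated propagators. In this paper we ask how many clauses this takes for the alldifferent constraint.

The dedicated propagators are well understood. Régin [18] enforces domain consistency using matchings. Leconte [11] enforces range consistency by finding Hall intervals, and Puget [17] uses them to enforce bounds consistency in time $O(n\log n)$. Mehlhorn and Thiel [13] reduce this to linear time after sorting. López-Ortiz, Quimper, Tromp and van Beek [12] give a simple algorithm that is faster in practice, by discarding the interval counters that are dominated by others. Which counters can be discarded depends on the current domains, so their idea does not carry over to a fixed set of clauses.

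Much less is known about clauses. Bessiere, Katsirelos, Narodytska and Walsh [5] relate unit propagation to monotone circuits and deduce that no exact encoding of polynomial size achieves domain consistency. Bessiere, Katsirelos, Narodytska, Quimper and Walsh [4] show that range and bounds consistency can be achieved with one cardinality constraint per interval. Drescher and Walsh [6] use the same decomposition for answer set solvers. With $n$ variables and $d$ values there are $\Theta(nd)$ relevant intervals, each with a sum of $n$ terms, so the size is $\Omega(n^2d)$. We know of no smaller encoding, even for detecting failure.

We show that the extra factor of $n$ is almost entirely avoidable if the translation may toss coins. Our encoding has size $(nd)^{1+o(1)}$, almost that of the domains themselves, and unit propagation on it always achieves range consistency (Theorem 1). Its error is one-sided. Suppose the constraint is part of a larger model that is fixed before the coins are tossed. Then every satisfying assignment gives a true solution, and any given solution, for instance an optimal one, survives with high probability. We then remove the error, at size $n^{3/2}d^{1+o(1)}$, for the weaker task of detecting failure (Theorem 2). Last, we show that exact encodings with a counter per interval need cubic size when $d\ge 2n$ (Theorem 3).

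Several ingredients are borrowed. Unary counting with totalizers and sorting networks is standard [2, 3, 7], and Ogawa et al. [14] encode single cardinality constraints with residues. Our buckets are split as in two-level hashing [8]. Adding random constraints that may delete solutions goes back to Valiant and Vazirani [19]. Theorem 2 combines Adleman's union bound [1] with halving rounds like those of Komlós and Greenberg [10]. Theorem 3 is in the spirit of the monotone lower bound for Boolean matrix product [16].

## 2 Background

We fix notation for the constraint and its encodings, and then give a circuit for adding sets of residues. Logarithms are to base 2.

The variables $x_1,\dots,x_n$ take values in the integer interval $[1,d]$, where $2\le n\le d$. A *solution* gives them distinct values. A variable *lies in* an interval $W$ if its domain is contained in $W$. The interval is *overloaded* if more than $|W|$ variables lie in it. By Hall's theorem [9], interval domains admit a solution if and only if no interval is overloaded.

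**Definition 1 (Consistency)** A value $v\in dom(x_j)$ is *supported* if some solution has $x_j=v$ and gives every $x_i$ a value between $\min dom(x_i)$ and $\max dom(x_i)$. The domains are *range consistent* if all their values are supported. They are *bounds consistent* if their minima and maxima are supported.

We use the usual representation of domains [15]. It has *bounds literals* $[\![x_i\le v]\!]$ and $[\![x_i\ge v]\!]=\neg[\![x_i\le v-1]\!]$, and *value literals* $[\![x_i=v]\!]$. Literals that are decided by $x_i\in[1,d]$ are constants. The $O(nd)$ *domain clauses* state that

$$[\![x_i\le v]\!]\to[\![x_i\le v+1]\!],\qquad [\![x_i=v]\!]\leftrightarrow[\![x_i\ge v]\!]\wedge[\![x_i\le v]\!].$$

Under a partial assignment, $dom(x_i)$ consists of the values whose literal is not false. If unit propagation ends without conflict, then the domains are nonempty and every bounds literal that holds throughout a domain is true.

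**Definition 2 (Encoding)** An *encoding* is a CNF formula that contains the domain clauses and may use auxiliary variables. Its *size* is its number of literal occurrences. It *keeps* an assignment to $x_1,\dots,x_n$ if that assignment extends to a satisfying one. It is:

(i) *pruning* if, from every partial assignment of bounds and value literals, unit propagation ends in a conflict or with range consistent domains;

(ii) *refuting* if, from every such assignment, unit propagation ends in a conflict or with no overloaded interval;

(iii) *exact* if the assignments it keeps are precisely the solutions.

A pruning encoding is refuting, and a refuting encoding keeps only solutions.

We describe encodings by *monotone circuits*, which are built from binary AND and OR gates and constants. A gate $g=g_1\wedge g_2$ becomes the clause $g_1\wedge g_2\to g$. A gate $g=g_1\vee g_2$ becomes the clauses $g_1\to g$ and $g_2\to g$. Unit propagation then derives every gate that evaluates to true when the currently true input literals are set to 1 and the others to 0. Under a complete assignment, the values of the gates satisfy these clauses.

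Our circuits compute subsets of $\mathbb Z_M$, for even $M$, with one wire per residue. Union and intersection take one gate per wire, and the map $C\mapsto -C$ only permutes wires. An *arc* is a set of cyclically consecutive residues. For sums we use the following approximation.

**Lemma 1 (Sums)** *There is a monotone circuit that maps $C,D\subseteq\mathbb Z_M$ to a set $C\oplus D\supseteq C+D$ with the following property. If $C\subseteq I$ and $D\subseteq I'$ for arcs $I,I'$ of at most $M/2$ residues, then $C\oplus D\subseteq I+I'$. If $C$ and $D$ are confined in advance to fixed arcs of at most $q$ residues, where $2\le q\le M$, then the circuit has $O(q\log q)$ gates.*

**Proof:** Divide $[0,M-1]$ into two halves. For each pair $H,H'$ of halves such that $C\cap H$ and $D\cap H'$ are nonempty, put into $C\oplus D$ the residues of

$$[\min(C\cap H)+\min(D\cap H'),\ \max(C\cap H)+\max(D\cap H')].$$

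The result contains $C+D$. An arc of at most $M/2$ residues meets each half in an interval, which gives the second property. Prefix ORs compute the maxima and the negated minima in unary, up to fixed offsets. Batcher's merging network [3] adds two unary numbers of size $O(q)$ with $O(q\log q)$ AND and OR gates. ∎

## 3 Our result

This section proves the main theorem.

**Theorem 1** *For all $2\le n\le d$ and $0<\varepsilon<1$, one can sample an encoding of size*

$$nd\cdot 2^{O(\log^{2/3}(d/\varepsilon))}$$

*in time polynomial in this bound. The encoding is always pruning, and it keeps each fixed solution with probability at least $1-\varepsilon$.*

For $\varepsilon=d^{-O(1)}$ the size is $(nd)^{1+o(1)}$.

### 3.1 Grouping intervals into cells

We treat intervals with nearby ends together. A *cell* has an offset $\alpha$ and parameters $P,m$ with $m\ge 2P-1$. For each *point* $z=(a,b)\in[0,P-1]^2$ it contains the interval

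$$W(a,b)=[\alpha+1+a,\ \alpha+m-b],$$

which has size $m-a-b$. The inputs of the cell are $L_i(a)=[\![x_i\ge\alpha+1+a]\!]$ and $U_i(b)=[\![x_i\le\alpha+m-b]\!]$. Let

$$X(a,b)=\{i: L_i(a)\text{ and }U_i(b)\text{ are true}\}.$$

An input vector is *ordered* if every $L_i$ and every $U_i$ is nonincreasing. An ordered input is *legal* if it satisfies two further conditions. First, increasing $a$ by one changes $L_i(a)$ for at most one $i$, and the same holds for $b$ and $U_i(b)$. Second, $|X(a,b)|\le m-a-b$ at every point. Every solution gives a legal input.

A *witness* is a point $(a,b)$ together with a set $S\subseteq X(a,b)$ of size $m-a-b$. It shows that no variable outside $S$ can take a value in $W(a,b)$.

**Lemma 2 (Cell)** *There is a constant $t_0$ for which the following holds. Let $2P-1\le m\le n$, and let $t\ge t_0$ be an integer with $t^3\ge48\log n$. One can sample a monotone circuit with $nP\,2^{O(t^2)}$ gates and outputs $\mathit{left}(j,a)$ and $\mathit{right}(j,b)$ such that:*

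*(a) For every sampled circuit and every ordered input with a witness $((a,b),S)$, both $\mathit{left}(j,a)$ and $\mathit{right}(j,b)$ are true for all $j\notin S$.*

*(b) For each legal input, the following holds with probability at least $1-2^{-t^3/8}$. The output $\mathit{left}(j,a)$ is false whenever $j\in X(a,P-1)$, and $\mathit{right}(j,b)$ is false whenever $j\in X(P-1,b)$.*

The proof occupies the next three subsections and rests on two ideas.

The first is to count within random buckets of variables. In a solution few variables take values near the ends of an interval, so a small bucket can be split into parts that each contain at most one of them. The count of such a part does not change when a suitable end of the interval is rounded outward. Small buckets are numerous, but they are needed for few intervals.

Unary counts of all the buckets would still take $n$ wires per interval. The second idea is therefore to store counts modulo a small number. A residue determines a count that is already known approximately, and we obtain the approximation by first running the same computation at a coarser resolution.

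### 3.2 Finding Hall intervals

Put $\rho=2^t$ and $k=t^2$.

**Buckets.** Give each variable an independent uniform *label* in $[1,\rho]^k$. If two labels coincide, we return the circuit whose outputs are all true, which satisfies (a). In the rest of the construction the labels are distinct.

A *bucket of level* $\lambda\in[0,k]$ is specified by $\lambda$ coordinates and a digit for each. Its members are the variables whose labels match these digits. We ignore empty buckets. Level 0 has one bucket, the set $V$ of all variables, and the buckets of level $k$ are singletons.

Fixing one more coordinate *splits* a bucket into at most $\rho$ *parts* of the next level. A bucket of level $\lambda\ge1$ is a part of $\lambda$ buckets, called its *parents*.

**Squares and strips.** The circuit works in *phases* $\varphi=k,k-1,\dots,0$. In phase $\varphi$ we write

$$p=\rho^{\varphi},\qquad M=16\rho^2p.$$

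For each level $\lambda$, tile the points by aligned *squares* of side $\sigma=\max(p,\rho^{\lambda-t})$, truncated at the boundary of $[0,P-1]^2$. Tile each square by *vertical strips*, in which $a$ ranges over an aligned block of $p$ numbers. Tile it again by *horizontal strips*, in which $b$ does. Each square or strip belongs to one phase and one level, and each strip has an orientation. Objects that differ in these respects are distinct even if they contain the same points.

The *corner* of a square or strip $R$ is its least point. For a bucket $J$, let $c(R,J)=|X(z)\cap J|$, where $z$ is the corner of $R$.

At level 0, each strip is a whole square of side $p$. At level $k$ of phase 0 there is one square, because $\rho^{k-t}\ge n\ge P$. Its strips are the columns and rows of the grid of points.

**The sets computed.** For each square $Q$, strip $R$ and bucket $J$ of the same level, a phase computes subsets $E(Q,J)$, $F(R,J)$ and $B(R,J)$ of $\mathbb Z_M$. Each is a set of candidates for $|S\cap J|\bmod M$, where $S$ belongs to a witness.

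The set $E(Q,J)$ is the estimate inherited from the previous phase. In phase $k$ it consists of the residues of $[0,|J|]$. In a later phase, let $Q^+$ be the square of the previous phase and the same level that contains $Q$, and put

$$E(Q,J)=\bigcup_{R^+\text{ a vertical strip of }Q^+}B(R^+,J)\pmod M. \tag{1}$$

This is well defined because $M$ divides the previous modulus.

The *forward* sets are computed from level $k$ down to level 0. At level $k$, put $F(R,J)=[0,c(R,J)]$. Since $J$ is a singleton, this takes one gate. Now let $R$ be a strip of a square $Q$ of level $\lambda<k$. Let $R_1$ and $R_2$ be the vertical and horizontal strips of level $\lambda+1$ that contain the corner of $R$. Put

$$F(R,J)=E(Q,J)\ \cap\bigcap_{\text{splits of }J}\ \ \bigoplus_{\text{parts }J'}\bigl(F(R_1,J')\cap F(R_2,J')\bigr). \tag{2}$$

Iterated sums are taken in any fixed order, and an empty sum is $\{0\}$.

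The *backward* sets are computed from level 0 up to level $k$. At level 0, put

$$B(R,V)=F(R,V)\cap\{(m-a-b)\bmod M:(a,b)\in R\}. \tag{3}$$

For a strip $R$ and a bucket $J'$ of level $\lambda+1$, put

$$B(R,J')=F(R,J')\ \cap\bigcap_{\text{parents }J\text{ of }J'}\Bigl(\bigcup_{R'}B(R',J)\Bigr)\oplus\Bigl(-\bigoplus_{J''}F(R,J'')\Bigr). \tag{4}$$

Here $R'$ ranges over the at most $\rho$ strips of level $\lambda$ that tile $R$ and have its orientation. The bucket $J''$ ranges over the other parts of the split of $J$ that contains $J'$.

We omit wires that cannot represent a true count. In a set $E$, $F$ or $B$ for a bucket $J$, we retain only the residues of $[0,|J|]$. In an intermediate sum for a split of $J$, we retain only those of $[-|J|,|J|]$.

**Outputs.** The outputs are taken from level $k$ of phase 0. The output $\mathit{left}(j,a)$ is the wire "$0\in B(R,\{j\})$", where $R$ is column $a$. The output $\mathit{right}(j,b)$ is the corresponding wire for row $b$.

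### 3.3 Correctness

We first show that the counts of a witness are never lost.

**Lemma 3 (Witness)** *Let $(z,S)$ be a witness for an ordered input. In any phase and at any level, let $Q$ be the square containing $z$ and let $J$ be a bucket. Then the residue of $|S\cap J|$ belongs to:*

*(i) $E(Q,J)$;*

*(ii) $F(R,J)$, for each strip $R$ of $Q$ whose corner is coordinatewise at most $z$;*

*(iii) $B(R,J)$, for each strip $R$ that contains $z$.*

**Proof:** We use induction in the order of computation. Claim (i) is immediate in phase $k$. In a later phase it follows from (iii) for the vertical strip of $Q^+$ that contains $z$.

At level $k$, claim (ii) holds because $S\subseteq X(z)\subseteq X(z')$ for every $z'\le z$. At a lower level, $R_1$ and $R_2$ belong to the square that contains $z$, and their corners are at most the corner of $R$. So (ii) applies to both. Since $|S\cap J|$ is the sum of $|S\cap J'|$ over the parts of any split, Lemma 1 and (i) give (ii) for $R$.

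At level 0, claim (iii) follows from (ii) and $|S|=m-a-b$, where $z=(a,b)$. In Equation 4, one of the strips $R'$ contains $z$, and $|S\cap J'|=|S\cap J|-\sum_{J''}|S\cap J''|$. Together with (ii), this gives (iii) at the next level. ∎

Taking $J=\{j\}$ with $j\notin S$ proves Lemma 2(a).

For part (b), fix a legal input. The *margin* $Y(R)$ of a square or strip $R$ is $X(z)\setminus X(z')$, where $z$ and $z'$ are the least and greatest points of $R$. As a point moves within $R$, only variables of the margin enter or leave $X$. By legality, a rectangle with sides $s_1$ and $s_2$ has at most $(s_1-1)+(s_2-1)$ variables in its margin.

**Lemma 4 (Labels)** *With probability at least $1-2^{-t^3/8}$, all of the following hold.*

*(L1) No two labels agree on more than $k/2$ coordinates.*

*(L2) Let $1\le s\le k-t$, let $Q$ be an aligned square of side $\rho^s$, and let $J$ be a bucket of level $s+t-1$. Then $|J\cap Y(Q)|\le t$, and $J$ has a split in which each part contains at most one variable of $Y(Q)$.*

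*(L3) Let $R$ be a strip of phase 0 and level $\lambda\ge1$. Every bucket of level $\lambda$ that is disjoint from $Y(R)$ has a parent that is disjoint from $Y(R)$.*

**Proof:** A bucket is determined by its set of fixed coordinates and one of its members $j$. There are therefore $O(k2^kn^3)$ bad events to consider. We show that each has probability at most $2^{-t^3/4}$ when $t_0$ is large enough.

Two given labels agree on a given set of more than $k/2$ coordinates with probability at most $\rho^{-k/2}=2^{-t^3/2}$.

If the first claim of (L2) fails, then $t$ variables of $Y(Q)$ other than $j$ match $j$ on $s+t-1$ given coordinates. This has probability at most

$$\bigl(2\rho^s\cdot\rho^{-(s+t-1)}\bigr)^t=2^{\,t+t^2-t^3}.$$

For the second claim, condition on all digits in the fixed coordinates, and suppose that $|J\cap Y(Q)|\le t$. Each free coordinate fails to separate these variables with probability at most $t^2/\rho$, independently of the others. If $J$ has level at most $k/2$, then all its splits fail with probability at most $(t^2/\rho)^{k/2}\le2^{-t^3/4}$. If its level is higher, then (L1) makes $J$ a singleton.

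In (L3) the margin is empty unless $\lambda>t$, and then it has at most $\rho^{\lambda-t}$ variables. A variable in two parents of a bucket belongs to the bucket itself. A failure therefore requires $j\notin Y(R)$ and $\lambda$ distinct variables of $Y(R)$, one in each parent. This has probability at most

$$\bigl(\rho^{\lambda-t}\cdot\rho^{-(\lambda-1)}\bigr)^\lambda\le\rho^{-(t-1)t}.$$

Finally, $n^3\le2^{t^3/16}$, and the factor $O(k2^k)$ is at most $2^{t^3/16}$ for large $t_0$. The union bound completes the proof. ∎

We say that a set of residues *lies in* an integer interval if each of its elements is the residue of an integer in that interval. We will repeatedly use the following observation.

> (∗) Suppose two sets lie in intervals $I$ and $I'$, and some interval of at most $M$ integers contains both $I$ and $I'$. Then the intersection of the sets lies in $I\cap I'$.

**Lemma 5 (Accuracy)** *Assume (L1)–(L3). In any phase, let $R$ and $J$ be a strip and a bucket of level $\lambda$. Write $c=c(R,J)$ and $w=5\rho p$.*

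*(i) $F(R,J)$ lies in $[c-w,\,c]$.*

*(ii) $B(R,J)$ lies in $[c-2(p-1)-\lambda t,\ c]$.*

*(iii) If $\lambda=0$ and $B(R,V)\neq\emptyset$, then $m-a-b-c\le2(p-1)$, where $(a,b)$ is the corner of $R$.*

*(iv) In phase 0, if $J$ is disjoint from $Y(R)$, then $B(R,J)$ lies in $[c,c]$.*

**Proof:** We again use induction in the order of computation. We may assume that $kt=t^3\le\rho$.

*The estimate.* Let $Q$ be the square of $R$. We claim that

$$E(Q,J)\text{ lies in }[c-w,\ c+2\rho p]. \tag{5}$$

In phase $k$ this holds because $|J|\le n\le p$. In a later phase we have $|J\cap Y(Q^+)|\le2\rho p$. Indeed, either $Q^+$ has side $\rho p$, or it has side $\rho^{\lambda-t}>\rho p$ and (L2) applies to a parent of $J$. Hence $c(R^+,J)$ differs from $c$ by at most $2\rho p$ for each strip $R^+$ in Equation 1. By (ii) for the previous phase, $B(R^+,J)$ lies in $[c(R^+,J)-3\rho p,\ c(R^+,J)]$. This proves (5).

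*The forward sets.* Claim (i) is clear at level $k$. At a lower level, let $(a,b)$ be the corner of $R$. Let $Q'$ be the square of $R_1$ and $R_2$, and let $(a',b')$ be its corner. The corners of $R_1$ and $R_2$ are then $(a,b')$ and $(a',b)$.

We find a split of $J$ in which every part $J'$ satisfies

$$|X(a,b)\cap J'|\in\{c(R_1,J'),\,c(R_2,J')\}. \tag{6}$$

If $Q'$ has side $p$, then the corners all coincide and any split will do. Otherwise $Q'$ has side $\rho^{\lambda+1-t}>p$, and we take the split given by (L2). The sets $X(a,b')\setminus X(a,b)$ and $X(a',b)\setminus X(a,b)$ are disjoint subsets of $Y(Q')$. Each part therefore misses one of them, which gives (6).

By (6) and induction, $F(R_1,J')\cap F(R_2,J')$ lies in $[y-w,\,y]$, where $y=|X(a,b)\cap J'|$. Since $\rho w+1\le M/2$, Lemma 1 shows that the sum over this split lies in $[c-\rho w,\,c]$. Intersecting with $E(Q,J)$ and using (5) and (∗) gives (i).

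*The backward sets at level 0.* Call $m-a-b-|X(a,b)|$ the *slack* of the point $(a,b)$. By legality, slack is nonnegative and does not increase when $a$ or $b$ increases.

Suppose $B(R,V)\ne\emptyset$, and let $\delta$ be the slack of the corner of $R$. We first show that $\delta\le2\rho p$. In phase $k$ we have $\delta\le m\le n\le p$. In a later phase $E(Q,V)$ is nonempty, so $B(R^+,V)$ is nonempty for the single vertical strip $R^+$ of $Q^+$. Claim (iii) for the previous phase bounds the slack at the corner of $R^+$ by $2\rho p$, and so it also bounds $\delta$.

The two sets intersected in Equation 3 lie in $[c-w,\,c]$ and $[c+\delta-2(p-1),\ c+\delta]$. By (∗), $B(R,V)$ lies in $[c+\delta-2(p-1),\ c]$. This gives (ii) and (iii). For $p=1$ it also gives (iv).

*The backward sets at higher levels.* Consider Equation 4 and a parent $J$ of $J'$. Suppose that

$$\bigcup_{R'}B(R',J)\text{ lies in }[c(R,J)-\omega,\ c(R,J)]\quad\text{for some }\omega\le w. \tag{7}$$

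Put $c'=c(R,J')$. By (i) and Lemma 1, the term for $J$ in Equation 4 lies in $[c'-\omega,\ c'+\rho w]$. The set $F(R,J')$ lies in $[c'-w,\,c']$. Since $(\rho+1)w<M$, observation (∗) shows that $B(R,J')$ lies in $[c'-\omega,\ c']$.

To prove (ii), take any parent $J$. Either the only strip $R'$ has the same points as $R$, or (L2) applies to $J$ and the square of $R$. In both cases $0\le c(R,J)-c(R',J)\le t$. By induction, (7) holds with $\omega=2(p-1)+(\lambda+1)t\le w$.

To prove (iv), use (L3) to choose a parent $J$ that is disjoint from $Y(R)$. For each $R'$, this parent is disjoint from $Y(R')$ and satisfies $c(R',J)=c(R,J)$. By induction, (7) holds with $\omega=0$. ∎

Now let $j\in X(a,P-1)$, and let $R$ be column $a$. Then $c(R,\{j\})=1$ and $j\notin Y(R)$. By Lemma 5(iv), $0\notin B(R,\{j\})$, so $\mathit{left}(j,a)$ is false. The same argument applies to rows. With Lemma 4, this proves Lemma 2(b).

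### 3.4 Size of the circuit

Fix a phase and a level $\lambda$, and let $\sigma$ be the side of the squares. There are at most $2\lceil P/p\rceil\lceil P/\sigma\rceil$ strips.

For one strip, charge the operations in Equations 2 and 4 to the bucket $J$ that is being split. This bucket has level $\lambda$ or $\lambda-1$. It is charged for $O(k\rho^2)$ operations on sets with $O(\min(M,|J|))$ wires. By Lemma 1, each operation takes $O(\log n)=O(t^3)$ gates per wire.

There are at most $2^k$ sets of fixed coordinates. Each partitions the variables into at most $\rho^\lambda\le\sigma\rho^t$ buckets. Hence

$$\sum_J\min(M,|J|)\le2^k\min(\sigma\rho^tM,\ n)\le 2^{O(t^2)}\min(\sigma p,\ n).$$

The level therefore takes

$$2^{O(t^2)}\,\lceil P/p\rceil\lceil P/\sigma\rceil\min(\sigma p,\ n)$$

gates. If $\sigma\le P$, then the product of the last three factors is at most $4P^2\le4nP$. If $\sigma>P$, it is at most $nP$. Equation 1 is evaluated once for each $Q^+$ and $J$, at a cost linear in the number of wires of the previous phase. Summing over the $(k+1)^2$ pairs of a phase and a level gives $nP\,2^{O(t^2)}$ gates. This completes the proof of Lemma 2. ∎

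### 3.5 Updating domains

It remains to cover all intervals by cells and to connect the outputs to the domains.

**Proof of Theorem 1:** Use a cell with $P=m=1$ for each value. For each power of two $P\le n$, also use the cells with $m\in\{2P,3P\}$ whose offset is a multiple of $P$ in $[0,d-1]$. There are $O(d)$ cells in all.

Every interval $[l,u]\subseteq[1,d]$ of size at most $n$ belongs to one of these cells. For $l<u$, choose $P\le u-l<2P$ and $\alpha<l\le\alpha+P$. Then $\alpha+P<u<\alpha+3P$, so one of the two values of $m$ works.

To ensure that $m$ does not exceed the number of variables, add $2n$ dummy variables whose inputs are all false. Apply Lemma 2 to each cell. Choose $t=O(\log^{1/3}(d/\varepsilon))$ large enough for the lemma to apply and for the error probabilities to sum to at most $\varepsilon$.

Add clauses by which $\mathit{left}(j,a)$ removes the values of $W(a,P-1)$ from $x_j$, and $\mathit{right}(j,b)$ removes the values of $W(P-1,b)$. Each of these two families of intervals is nested, so chains of OR gates do this with $O(m)$ clauses per variable and cell. For each $P$ the total size is $O(d/P)\cdot nP\,2^{O(t^2)}$. Summing over $P$ gives the stated bound.

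Under a solution, $j\in X(a,b)$ means that $x_j\in W(a,b)$. So, by Lemma 2(b), a fixed solution and the resulting gate values satisfy all the clauses with probability at least $1-\varepsilon$.

Finally, suppose that unit propagation ends without conflict. The inputs of every cell are then ordered. Since $m\ge2P-1$, we have $W(a,b)=W(a,P-1)\cup W(P-1,b)$. Lemma 2(a) therefore gives the following property: if at least $|W|$ variables other than $x_j$ lie in an interval $W\subseteq[1,d]$, then $dom(x_j)\cap W=\emptyset$.

No interval is overloaded, since a variable lying in it would have an empty domain. Now take $v\in dom(x_j)$. Replace $dom(x_j)$ by $\{v\}$, and replace every other domain by the interval between its bounds. A newly overloaded interval $W$ would contain $v$ and the domains of $|W|$ other variables, contrary to the property. By Hall's theorem, $v$ is supported. ∎

## 4 Exact encodings

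We next consider encodings that must keep every solution.

### 4.1 Removing the error

The direct way to remove the error is to take the conjunction of many independent copies of each output and apply a union bound over all solutions [1]. This takes about $n\log d$ copies and loses the whole gain. We instead share the copies among the cells. After a few tests, only a few cells still report failure on any one solution, and their inputs can be routed to a common pool of circuits.

**Theorem 2** *For all $2\le n\le d$ there is an exact refuting encoding of size*

$$n^{3/2}d\cdot2^{O(\log^{2/3}d)}.$$

*A randomized polynomial-time algorithm produces one with probability $1-O(1/d)$.*

**Proof:** Let $P=\lceil\sqrt n\,\rceil$. Test each interval of size at most $P$ for overload with its own sorting network [3], and assert that each test is false. This takes $O(dPn\log^2n)$ gates.

Any other overloaded interval has size less than $n$. It therefore belongs to a cell with parameter $P$ in which $\alpha$ and $m$ are multiples of $P$ and $2P\le m\le m_0$, where $m_0=P(\lceil n/P\rceil+1)$. There are $K=O(d)$ such cells.

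We give all these cells the same parameters by adding $m_0$ dummy variables to each. Of these, $m_0-m$ have all inputs true and the others have all inputs false. We then replace $m$ by $m_0$. This preserves both legality and overload. Let $I_\gamma$ be the resulting input vector of cell $\gamma$.

A *tester* is a circuit from Lemma 2 for these parameters, with $t=O(\log^{1/3}n)$, extended by the single output

$$\bigvee_j\Bigl(\bigvee_a \mathit{left}(j,a)\wedge L_j(a)\Bigr)\wedge\Bigl(\bigvee_b \mathit{right}(j,b)\wedge U_j(b)\Bigr).$$

It has at most $s=n^{3/2}2^{O(\log^{2/3}n)}$ gates and inputs.

If the interval at $(a,b)$ is overloaded, then every tester accepts $I_\gamma$. To see this, choose $j\in X(a,b)$ and a witness that avoids $j$. Under a solution, a random tester accepts $I_\gamma$ with probability at most $1/2$. Indeed, every member of $X(a,b)$ then belongs to $X(a,P-1)$ or to $X(P-1,b)$, so Lemma 2(b) applies.

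We compute a *flag* $f_\gamma$ for each cell in rounds, maintaining two invariants for a power of two $N$:

1. On ordered inputs, the flag of a cell with an overloaded interval is true.
2. Under every solution, at most $N$ flags are true.

Initially all flags are true and $K\le N<2K$. Each round halves $N$. After the round with $N=1$, no flag is true under any solution. Asserting that these final flags are false then gives an exact refuting encoding.

In a round, put

$$D=\lceil3\log(K+d)\rceil,\qquad \kappa=4+\lceil(8n\log d)/N\rceil.$$

Choose independent uniform maps $h_1,\dots,h_D$ from the cells to $[1,2^{16}N]$. For each $e\in[1,D]$ and $y\in[1,2^{16}N]$, compute the vector

$$\bigvee_{\gamma:\ h_e(\gamma)=y}f_\gamma\wedge I_\gamma$$

coordinatewise and give it to $\kappa$ new independent testers. Let $T(e,y)$ be the conjunction of their outputs. The new flag of $\gamma$ is

$$f_\gamma\wedge\bigwedge_{e}T(e,h_e(\gamma)).$$

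Since testers are monotone, the first invariant is preserved.

For the second invariant, consider a set $\Phi$ of at most $N$ cells. A cell of $\Phi$ is *isolated* by $h_e$ if no other cell of $\Phi$ has the same image. If more than $N/4$ cells are not isolated, then more than $N/8$ cells repeat the image of an earlier cell in a fixed order. This has probability at most $2^N(2^{-16})^{N/8}=2^{-N}$. There are at most $(K+1)^N$ sets $\Phi$. So, except with probability $(K+1)^N2^{-ND}\le d^{-2}$, every $\Phi$ has a map that isolates all but at most $N/4$ of its cells. Fix such maps.

Now fix a solution. Let $\Phi$ be its set of flagged cells, and let $h_e$ be a map for $\Phi$ as above. For an isolated cell $\gamma$, the testers of $T(e,h_e(\gamma))$ receive exactly $I_\gamma$. They all accept with probability at most $2^{-\kappa}$, independently for different isolated cells. Hence more than $N/4$ isolated cells keep their flags with probability at most

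$$2^N2^{-\kappa N/4}\le d^{-2n}.$$

There are at most $d^n$ solutions. So, except with probability $d^{-n}\le d^{-2}$, at most $N/2$ new flags are true under every solution.

There are $O(\log d)$ rounds, so they all succeed with probability $1-O(1/d)$. A round takes $O(D(K+N\kappa)s)=O(D(d+n\log d)s)$ gates, which gives the stated size. ∎

With this encoding, asserting an unsupported value leads to a conflict by unit propagation. Repeated failed-literal probing on the value literals therefore achieves range consistency.

### 4.2 The limits of counting

Our encodings do not maintain a counter for each interval. We now show that an exact encoding of subcubic size cannot do so. Write "$x\in W$" for the set of bounds literals of $x$ that hold throughout $W$.

**Definition 3 (Counters)** An encoding *has counters* if, for each interval $W\subseteq[1,d]$ of size at most $n$, it has a literal $o_W$ such that:

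(i) for every variable $x$, unit propagation derives $o_W$ from $x\in W$;

(ii) every solution that uses no value of $W$ extends to a satisfying assignment in which $o_W$ is false.

The literal $o_W$ is the first digit of a unary counter. The decomposition of [4] has counters when its sums are encoded by totalizers [2] or sorting networks [7].

**Theorem 3** *For $n\ge4$ and $d\ge2n$, every encoding that has counters has size $\Omega(n^3)$.*

**Proof:** We view unit propagation as a network of binary AND and OR gates, possibly with cycles, evaluated at its least fixed point (compare [5]). There is an input node for each bounds literal. The node of a literal is the OR of its input node, if it has one, and of one conjunction for each clause containing it. That conjunction states that the other literals of the clause are false. With prefix and suffix conjunctions, the number of gates is linear in the size of the encoding.

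Let $h=\lfloor n/2\rfloor$. For a node $g$ and a variable $y$, let $r_g(y)$ be the largest $v\in[h,n]$ such that $g$ is true on the input $y\in[h,v]$. Put $r_g(y)=-\infty$ if there is none. If one variable $x$ has strictly the largest value $r_g(x)$, then the *owner* of $g$ is the pair $(x,a)$, where $a\ge1$ is least such that $g$ is true on $x\in[a,h]$. A gate is an *exit* of $(x,a)$ if one of its two arguments has that owner.

Each gate is an exit of at most two pairs. It therefore suffices to show that every pair $(x,a)$ with $2\le a\le h$ has more than $n-h$ exits.

Suppose that $(x,a)$ has at most $n-h$ exits. For each node $g$, let $r_g=\max_{y\ne x}r_g(y)$, attained by a variable $y_g$. Let the exits with finite $r_g$ choose, in turn, the largest integer at most $r_g$ that has not yet been chosen. Some $b\in[h,n]$ remains unchosen. Every exit with $r_g\ge b$ has then chosen an integer in $[b+1,r_g]$.

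Define a solution $\pi$ as follows. Put $x=a-1$. If $y=y_g$ for one or more exits with $r_g\ge b$, give $y$ the least integer chosen by those exits. Give the remaining variables distinct values above $n$. Then $\pi$ uses no value of $W=[a,b]$, and every exit with $r_g\ge b$ is true on $\pi$.

We claim that every node $g$ that is true on $x\in W$ and false on $\pi$ has $r_g<b$ and has owner $(x,a)$. We use induction on the order in which nodes become true on $x\in W$.

If $g$ is an input node, then it belongs to $x$, so $r_g=-\infty$. If $g$ is a gate, then one of its arguments became true earlier and is false on $\pi$. By induction, $g$ is an exit of $(x,a)$. Since $g$ is false on $\pi$, we have $r_g<b$.

In both cases $g$ is true on $x\in[h,b]$, so $r_g(x)\ge b>r_g$. It is also true on $x\in[a,h]$. It is false on $x\in[a-1,h]$, because those literals hold under $\pi$. Its owner is therefore $(x,a)$, which proves the claim.

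The node $g$ of $o_W$ is true on $x\in W$ by Definition 3(i). It is false on $\pi$ by Definition 3(ii), since the network derives only logical consequences. The claim gives $r_g<b$. But Definition 3(i) also makes $g$ true on $y\in[h,b]$ for every $y\ne x$, a contradiction. ∎

## 5 Conclusions

We showed that Hall interval reasoning can be expressed in almost as few clauses as the domains themselves, provided that each solution may be lost with small probability. When every solution must be kept, failure can still be detected with size $n^{3/2}d^{1+o(1)}$. For $d=2n$ these sizes are $n^{2+o(1)}$ and $n^{5/2+o(1)}$, while encodings with a counter for each interval require $\Omega(n^3)$.

The results are asymptotic. The subpolynomial factors are large, and we do not claim an improvement at the sizes met in practice. Two questions remain open. One is whether an exact encoding of size $O(n^{2-\delta}d)$, for some $\delta>0$, can prune by unit propagation alone. The other is whether an exact refuting encoding can have almost linear size.
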